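# On the Worst-Case Gap Between Averaged Online Learning and Batch Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— Averaged online least squares in a reproducing kernel Hilbert space is known to obey the same kernel-independent rate as batch learning. We determine how far it can follow batch learning when the kernel permits a better rate. Assume $|y|\le1$ and $K(x,x)\le1$, and let $\lambda\le1$ be the regularization parameter. For large sample size $t$, write the order of the expected excess regularized risk, in the worst case over distributions, as $\mathscr B(\lambda)/t$ for batch learning and $\mathscr A(\lambda)/t$ for averaging with the constant step $1/(1+\lambda)$. We prove that $\mathscr A(\lambda)\lesssim\mathscr B(\lambda)\,\mathscr B(\lambda\mathscr B(\lambda))$, and we construct kernels attaining this up to logarithmic factors. A batch exponent $a\in(0,1)$ is therefore compatible with exactly the online exponents in $[a,2a-a^2]$. With the best deterministic steps in $(0,2]$ and the best convex averaging weights, the loss factor on the worst kernel has exact order $1+\lambda^{-3/2}/t$ for $t\ge8\lambda^{-1}\log(2/\lambda)$.

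*Index Terms*— Online learning, averaging process, lower bounds, regularization, reproducing kernel Hilbert space.

## I. INTRODUCTION

Let examples $z_k=(x_k,y_k)$ be drawn independently from a probability measure $\rho$ on $\mathscr X\times[-1,1]$, and let $\mathscr H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$. We wish to approximate the minimizer $f_\lambda^*\in\mathscr H_K$ of

$$\mathscr E(f)=\int (f(x)-y)^2d\rho+\lambda\|f\|_K^2. \tag{1}$$

Batch learning returns the minimizer $f_{\lambda,\mathbf z}$ of the empirical version of (1) on $t$ examples. The online algorithm of Smale and Yao [1] computes

$$f_{k+1}=f_k-\gamma_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda f_k\big),\qquad f_1=0. \tag{2}$$

Yao [2] studied the average $\bar f_t=t^{-1}\sum_{k\le t}f_k$, including the constant-step case, called the *Adaline-Averaging* algorithm. For large $t$ and fixed confidence, Theorem B\* of [2] gives

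$$\|\bar f_t-f_\lambda^*\|_K=O(\lambda^{-1}t^{-1/2}), \tag{3}$$

which agrees with the batch bound of Smale and Zhou [3].

Neither bound uses any property of the kernel beyond boundedness. On some kernels, batch learning does better than (3) for every distribution. We ask how much of such an improvement passes to the averaging process.

In general only a part of it does. Suppose the worst-case excess risk of batch learning is of order $\lambda^{-a}/t$ for all $\lambda$ and large $t$, where $0<a<1$. Then that of Adaline-Averaging is at most of order

$$\lambda^{-(2a-a^2)}/t$$

(Theorem A), and this exponent is attained (Theorem B).

At a single value of $\lambda$, the entire improvement can be lost (Theorem B\*). There is a kernel on which batch learning has root mean square error $O(\lambda^{-3/4}t^{-1/2})$ in $\mathscr H_K$ for every distribution and every $t\ge2/\lambda$, while the rate (3) is sharp for Adaline-Averaging. On this kernel, no deterministic choice of steps in $(0,2]$ and convex weights reaches the batch rate before $t$ is of order $\lambda^{-3/2}$. Conversely, that many examples suffice on every kernel.

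The gap arises because bounded labels do not give a bound on $f_\lambda^*$ that is uniform in $\lambda$. Our kernels have one region where the residual can be large and another of high effective dimension. Batch learning treats the regions almost separately, so their costs add. In (2), updates in the first region create noise in the second, and the costs multiply.

Section II states the results and compares them with earlier work. Section III proves the upper bound. Sections IV and V construct the kernels and the hard distributions, and Section VI completes the proofs. Section VII lists open problems. Auxiliary estimates are in the appendix.

## II. MAIN RESULTS

Throughout, $\mathscr X$ is a compact subset of a Euclidean space, $K(x,x)\le1$, and $0<\lambda\le1$. Suprema over $\rho$ range over all probability measures on $\mathscr X\times[-1,1]$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

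Put $A(z)=K_x\otimes K_x+\lambda I$ and $\hat A=\mathbb EA(z)=L_K+\lambda I$, and write

$$\|g\|_{\hat A}^2=\langle g,\hat Ag\rangle_K,\qquad \|g\|_*^2=\langle g,\hat A^{-1}g\rangle_K,\qquad \ell(x)=\|K_x\|_*^2\le1/\lambda .$$

We measure error by the excess regularized risk

$$\mathscr D(f)=\mathscr E(f)-\mathscr E(f_\lambda^*)=\|f-f_\lambda^*\|_{\hat A}^2=\|f-f_\lambda^*\|_\rho^2+\lambda\|f-f_\lambda^*\|_K^2,$$

where $\|\cdot\|_\rho$ is the norm of $\mathscr L^2(\rho_{\mathscr X})$. Let $\xi=f_\lambda^*(x)-y$. From $\mathscr E(0)\le1$ we get

$$\mathbb E\xi^2\le1,\qquad \lambda\|f_\lambda^*\|_K^2\le1,\qquad \|f_\lambda^*\|_{\hat A}\le1. \tag{4}$$

The vector $Y(z)=\xi K_x+\lambda f_\lambda^*$ is the centered version of $\xi K_x$. Hence

$$W(\rho,\lambda):=\mathbb E\|Y\|_*^2\le\mathbb E[\xi^2\ell(x)]\le1/\lambda. \tag{5}$$

Define the *batch complexity* and the worst-case effective dimension by

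$$\mathscr B(\lambda)=1+\sup_\rho W(\rho,\lambda),\qquad \mathscr N(\lambda)=\sup_\rho\operatorname{tr}(L_K\hat A^{-1}).$$

We use these two definitions for arguments above $1$ as well. The function $\mathscr N$ is nonincreasing. Taking $y$ to be an independent random sign shows that

$$\mathscr N(\lambda)\le\mathscr B(\lambda)-1\le1/\lambda. \tag{6}$$

The following proposition, proved in the appendix by standard methods, explains the name of $\mathscr B$.

*Proposition 2.1:*

1. For all $t\ge2/\lambda$, $\ \sup_\rho\mathbb E\mathscr D(f_{\lambda,\mathbf z})\le6(\mathscr B(\lambda)-1)/t$.
2. Every sequence of estimators $\hat f_t\in\mathscr H_K$ based on $t$ examples satisfies $\liminf_t\, t\sup_\rho\mathbb E\mathscr D(\hat f_t)\ge\mathscr B(\lambda)-1$.

The *online complexity* is

$$\mathscr A(\lambda)=1+\limsup_{t\to\infty}\ t\sup_\rho\mathbb E\mathscr D(\bar f_t),\qquad\text{with }\gamma_k\equiv1/(1+\lambda).$$

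### A. An Upper Bound for Every Kernel

**Theorem A.** *Let $0\le s\le t/2$, and suppose that*

$$0<\gamma_1\le\frac1{1+\lambda},\qquad 0\le\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\frac\lambda2\ \text{ for all }k,\qquad \gamma_{s+1}\le3\gamma_t. \tag{7}$$

*Then for every $\rho$, the average $\bar f_{s,t}$ of $f_{s+1},\dots,f_t$ satisfies*

$$\mathbb E\mathscr D(\bar f_{s,t})\lesssim\frac{\mathscr B(\lambda)}t\Big(1+\gamma_t\,\mathscr N\big(\lambda\mathscr B(\lambda)\big)\Big)+\mathscr E_{init},\qquad \mathscr E_{init}=\frac{\exp(-2\lambda\sum_{k\le s}\gamma_k)}{(\gamma_t\lambda t)^2}.$$

*In particular,*

$$\mathscr B(\lambda)\le\mathscr A(\lambda)\lesssim\mathscr B(\lambda)\,\mathscr B\big(\lambda\mathscr B(\lambda)\big). \tag{8}$$

### B. Lower Bounds for Every Tuning

For $t\ge2$, a *tuning* consists of deterministic steps $\gamma_1,\dots,\gamma_{t-1}\in(0,2]$ and deterministic weights $w_1,\dots,w_t\ge0$ with sum $1$. Its output is $\hat f_t=\sum_kw_kf_k$, and $\gamma_{\min}$ denotes its smallest step. This covers last iterates, full averages and tail averages, with constant or decaying steps.

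A *profile* is a nonincreasing function $\varphi:(0,\infty)\to[1,\infty)$ with $\varphi(1)=1$, such that $u\varphi(u)$ is nondecreasing and tends to $0$ as $u\to0$.

**Theorem B.** *For every profile $\varphi$ there is a Mercer kernel on a compact subset of $\mathbb R$ such that, for all $\lambda\in(0,1]$,*

$$\varphi(\lambda)\lesssim\mathscr B(\lambda)\lesssim\varphi(\lambda)\log\frac2\lambda,\qquad \mathscr A(\lambda)\gtrsim\varphi(\lambda)\,\varphi(\lambda\varphi(\lambda)).$$

*Moreover, whenever $\lambda\varphi(\lambda)\le1/288$, there is a single distribution on which, for every $t\ge2$ and every tuning,*

$$\mathbb E\mathscr D(\hat f_t)\gtrsim\min\Big\{1,\ \Big(\gamma_{\min}+\frac1{\lambda t}\Big)\frac{\varphi(\lambda)\,\varphi(\lambda\varphi(\lambda))}t\Big\}. \tag{9}$$

*The bound (9) also holds for each of $\mathbb E\|\hat f_t-f_\lambda^*\|_\rho^2$ and $\lambda\mathbb E\|\hat f_t-f_\lambda^*\|_K^2$.*

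Thus (8) is sharp, up to a factor $\log^2(2/\lambda)$, for every profile. For powers, the possible exponents can be listed completely.

*Corollary 2.2:* Let $0<a<1$. There is a kernel with $\mathscr B(\lambda)=\lambda^{-a+o(1)}$ and $\mathscr A(\lambda)=\lambda^{-a'+o(1)}$ as $\lambda\to0$ if and only if

$$a\le a'\le2a-a^2 .$$

Next we fix $\lambda$ and look for the worst kernel. Let $\mathscr R(\lambda,t)$ be the infimum over all tunings of $\sup_\rho\mathbb E\mathscr D(\hat f_t)$.

**Theorem B\*.** *For all $\lambda\in(0,1]$ and $t\ge8\lambda^{-1}\log(2/\lambda)$,*

$$\sup_{\mathscr X,K}\frac{\mathscr A(\lambda)}{\mathscr B(\lambda)}\asymp\lambda^{-1/2},\qquad \sup_{\mathscr X,K}\frac{\mathscr R(\lambda,t)}{\mathscr B(\lambda)/t}\asymp1+\frac{\lambda^{-3/2}}t .$$

*The second upper bound is achieved by a tuning that depends only on $\lambda$ and $t$.*

*Remark 2.3:* The extremal kernel has rank $d\asymp\lambda^{-1/2}$. On it, batch learning has excess risk $O(d/t)$ for every distribution once $t\ge2/\lambda$. The worst-case excess risk of Adaline-Averaging is asymptotically of order $d^2/t$.

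### C. Comparison with Earlier Results

For a fixed finite-dimensional problem, averaging with slowly vanishing steps is asymptotically efficient [4]. Optimal finite-sample rates for online least squares are proved in [5], [6], [7], under conditions on the noise covariance or on the regularity of the target. We impose no such conditions.

It is known that a constant step adds a term to the asymptotic covariance [8], [9], [10]. The closest work is that of Jain et al. [11], [12]. In dimension $d$, with residuals bounded by $R$, their bounds give an additional risk of order $\gamma R^2d/t$. They also exhibit a misspecified distribution for which the step must be reduced by a factor of order $d$ [11].

That example compares the two methods at one distribution. It leaves open whether their worst-case guarantees, which are the subject of [2], can differ. In our examples batch learning is good on *every* distribution, and the lower bound holds for every tuning, even one chosen with knowledge of $\rho$. Theorem A supplies the matching upper bound.

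Vaškevičius and Zhivotovskiy [13] showed that the interaction of residuals and leverage, as in (5), governs batch least squares with bounded data. They used rare points of high leverage to make it large, and our construction draws on that idea. Streaming methods with variance reduction [14] are not of the form (2), and our lower bounds do not apply to them.

## III. UPPER BOUNDS AND PROOF OF THEOREM A

We first show that a batch guarantee over all distributions limits the residual of each one.

*Lemma 3.1:* For every $\rho$, we have $\xi^2\le28\,\mathscr B(\lambda)$ on $\mathscr X\times[-1,1]$.

*Proof:* Write $f=f_\lambda^*$ and fix $x_0$. By (4), $f(x_0)^2\le\ell(x_0)$, so we may assume $\tau:=1/\ell(x_0)\le1$. Let $z_0=(x_0,0)$, and let $f'$ minimize (1) for $\rho'=(\rho+\tau\delta_{z_0})/(1+\tau)$. Then $(\hat A+\tau A(z_0))f'=\hat Af$, that is,

$$f=f'+\tau\hat A^{-1}Y',\qquad Y'=f'(x_0)K_{x_0}+\lambda f'.$$

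We have $\|K_{x_0}\|_*=\tau^{-1/2}$ and $\|\lambda f'\|_*\le\sqrt\lambda\|f'\|_K\le1$. Therefore

$$|f(x_0)|\le2|f'(x_0)|+1,\qquad |f'(x_0)|\le\sqrt\tau\,\|Y'\|_*+1 .$$

Since $\hat A+\tau A(z_0)\preceq3\hat A$, the atom at $z_0$ gives

$$W(\rho',\lambda)\ge\tau\big\langle Y',(\hat A+\tau A(z_0))^{-1}Y'\big\rangle_K\ge\tfrac\tau3\|Y'\|_*^2 .$$

Hence $|f(x_0)-y|\le4+2\sqrt{3(\mathscr B(\lambda)-1)}\le\sqrt{28\mathscr B(\lambda)}$. ∎

Write $A_k=A(z_k)$ and $Y_k=Y(z_k)$. The remainder $r_k=f_k-f_\lambda^*$ splits as $r_k=p_k+u_k$, where $p_1=-f_\lambda^*$, $u_1=0$, and

$$p_{k+1}=(I-\gamma_kA_k)p_k,\qquad u_{k+1}=(I-\gamma_kA_k)u_k-\gamma_kY_k .$$

The next lemma adapts the constant-step covariance bounds of [5], [12] to the steps (7).

*Lemma 3.2:* Assume (7) and $|\xi|\le R$ almost surely. There is a function $v$ with $0\le v\le R^2$ and $\int v\,d\rho_{\mathscr X}\le1$ such that $\mathbb E\,u_k(x)^2\le\gamma_kv(x)$ for all $k$ and $x$.

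*Proof:* Let $\Sigma=\mathbb E[Y\otimes Y]$, so that $\Sigma\preceq R^2L_K$ and $\operatorname{tr}\Sigma\le1$. Put $\bar\gamma=1/(1+\lambda)$ and $T_\gamma(M)=\mathbb E[(I-\gamma A)M(I-\gamma A)]$. The map $T_\gamma$ preserves order, $T_{\bar\gamma}(I)\preceq I-\bar\gamma\hat A$, and $\operatorname{tr}T_\gamma(M)=\operatorname{tr}(MT_\gamma(I))$.

With $q=1-\bar\gamma\lambda/2$, the series $S=\bar\gamma\sum_{j\ge0}q^{-j-1}T_{\bar\gamma}^j(\Sigma)$ therefore converges in trace norm, and

$$qS=T_{\bar\gamma}(S)+\bar\gamma\Sigma. \tag{10}$$

Taking traces gives $\operatorname{tr}(\hat AS)\le1+\frac\lambda2\operatorname{tr}S$, so $\operatorname{tr}(L_KS)\le1$. If $\|S\|>R^2$, then (10) would give

$$qS\preceq\|S\|(I-\bar\gamma\hat A)+\bar\gamma R^2L_K\preceq(1-\bar\gamma\lambda)\|S\|\,I,$$

which is impossible. So $v(x)=\langle K_x,SK_x\rangle_K$ has the two stated bounds.

The expression $T_\gamma(S)+\gamma\Sigma-(1-\gamma\lambda/2)S$ is quadratic in $\gamma$ and vanishes at $0$ and $\bar\gamma$. It thus equals $\gamma(\gamma-\bar\gamma)\mathbb E[ASA]$, which is negative semidefinite for $0\le\gamma\le\bar\gamma$. Also, (7) implies

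$$\gamma_k(1-\gamma_k\lambda/2)\le\gamma_{k+1}. \tag{11}$$

The vector $u_k$ has mean zero and is independent of $z_k$. So if $\mathbb E[u_k\otimes u_k]\preceq\gamma_kS$, then

$$\mathbb E[u_{k+1}\otimes u_{k+1}]\preceq\gamma_k\big(T_{\gamma_k}(S)+\gamma_k\Sigma\big)\preceq\gamma_{k+1}S .$$

The claim follows by induction. ∎

*Theorem 3.3:* Assume $0\le s\le t/2$, (7), and $|\xi|\le R$ almost surely, where $R>0$. Then

$$\mathbb E\mathscr D(\bar f_{s,t})\lesssim\frac{W(\rho,\lambda)+\gamma_tR^2\mathscr N(\lambda R^2)}t+\mathscr E_{init}.$$

*Proof:* Let $\bar u$ and $\bar p$ be the averages of $u_k$ and $p_k$ over $s<k\le t$. We bound them separately.

1\. *Sample error.* As in the martingale decomposition of [2], write

$$u_{k+1}=(I-\gamma_k\hat A)u_k-\gamma_k\chi_k,\qquad \chi_k=Y_k+(A_k-\hat A)u_k .$$

The $\chi_k$ are martingale differences, and their two terms are uncorrelated because $\mathbb Eu_k=0$. The second term is the conditionally centered version of $u_k(x_k)K_{x_k}$. By Lemma 3.2, and Lemma A.1-1 applied to $d\nu=R^{-2}v\,d\rho_{\mathscr X}$,

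$$\mathbb E\|\chi_k\|_*^2\le W+\gamma_k\int v\ell\,d\rho_{\mathscr X}\le W+\gamma_kR^2\mathscr N(\lambda R^2). \tag{12}$$

Let $\hat\Pi_k^l=\prod_{i=k}^l(I-\gamma_i\hat A)$, an empty product being $I$. Then $\bar u=-\sum_{l<t}M_l\hat A^{-1}\chi_l$, where

$$0\preceq M_l=\frac{\gamma_l}{t-s}\sum_{k=\max(l,s)+1}^t\hat A\,\hat\Pi_{l+1}^{k-1}\preceq\frac{2\gamma_l}{t\gamma_t}\hat\Pi_{l+1}^{s}.$$

The last inequality uses $\gamma_k\ge\gamma_t$ and $\gamma_k\hat A\hat\Pi_{l+1}^{k-1}=\hat\Pi_{l+1}^{k-1}-\hat\Pi_{l+1}^k$.

For $l\le s$, (11) gives $\gamma_{l+1}\ge\frac34\gamma_l$ and

$$\|\hat\Pi_{l+1}^s\|\le\prod_{i=l+1}^s(1-\gamma_i\lambda/2)^2\le(\gamma_{s+1}/\gamma_{l+1})^2\le16(\gamma_t/\gamma_l)^2 .$$

The final bound also holds for $l>s$, since then $\gamma_l\le3\gamma_t$. So $\|M_l\|\le32\gamma_t/(t\gamma_l)$ for all $l$. As $M_l$ commutes with $\hat A$, (12) yields

$$\mathbb E\|\bar u\|_{\hat A}^2\le\sum_{l<t}\|M_l\|^2\,\mathbb E\|\chi_l\|_*^2\lesssim\frac{W+\gamma_tR^2\mathscr N(\lambda R^2)}t .$$

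2\. *Initial error.* We have

$$\|p_k\|_K^2\le\lambda^{-1}e^{-2\lambda\sum_{i<k}\gamma_i},\qquad \gamma_k\mathbb E\|p_k\|_{\hat A}^2\le\mathbb E\|p_k\|_K^2-\mathbb E\|p_{k+1}\|_K^2 .$$

Cut $(s,t]$ into consecutive blocks of length $\lceil1/(\gamma_t\lambda)\rceil\le2/(\gamma_t\lambda)$, the last possibly shorter, and number them $j=0,1,\dots$ Telescoping and the Cauchy–Schwarz inequality give

$$\sum_{k\in\text{block }j}\big(\mathbb E\|p_k\|_{\hat A}^2\big)^{1/2}\le\frac{\sqrt2}{\gamma_t\lambda}\,e^{-j-\lambda\sum_{i\le s}\gamma_i}.$$

Summing over $j$ and applying Minkowski's inequality, we get $\mathbb E\|\bar p\|_{\hat A}^2\lesssim\mathscr E_{init}$. ∎

*Proof of Theorem A:* Apply Theorem 3.3 with $R^2=28\mathscr B(\lambda)$, and use the monotonicity of $\mathscr N$. For the upper bound in (8), take $s=0$ and $\gamma_k\equiv1/(1+\lambda)$, let $t\to\infty$, and use (6). The lower bound is Proposition 2.1-2. ∎

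## IV. A FAMILY OF KERNELS

Choose numbers $0<\eta_j\le\sigma_j\le2^{-1/2}$ for $j\in J_1$, and $0<\epsilon_i\le2^{-1/2}$ for $i\in J_2$. Each family is either finite or a sequence tending to zero.

Consider the Hilbert space generated by an orthonormal system $\{g_j\}\cup\{h_i\}$ and two further vectors $e_1,e_2$, orthogonal to that system, with

$$\|e_1\|^2=\|e_2\|^2=\tfrac12,\qquad\langle e_1,e_2\rangle=\tfrac14 .$$

Let $\mathscr X=\mathscr X_1\cup\mathscr X_2$, where

$$\mathscr X_1=\{0,e_1\}\cup\{\eta_jg_j,\ e_1\pm\sigma_jg_j:j\in J_1\},\qquad \mathscr X_2=\{e_2\}\cup\{e_2\pm\epsilon_ih_i:i\in J_2\},$$

and set $K(x,x')=\langle x,x'\rangle$. The set $\mathscr X$ is a finite union of points and convergent sequences with their limits, so it is homeomorphic to a compact subset of $\mathbb R$. The kernel is continuous, $K(x,x)\le1$, and $\mathscr H_K$ is the ambient Hilbert space, with $K_x=x$.

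*Proposition 4.1:* Let $\Lambda=1+\sup_j\sigma_j\eta_j/(\eta_j^2+\lambda)$. Then $|\xi|\le4\Lambda$ for every $\rho$, and for every $\delta\ge0$,

$$\mathscr B(\lambda)\lesssim\Lambda^2\big(1+\#\{j:\sigma_j^2>\delta\}\big)+\#\{i:\epsilon_i^2>\delta\}+\delta/\lambda .$$

*Proof:* Fix $\rho$, and let $f_\rho(x)=\mathbb E[y|x]\in[-1,1]$. Use the coordinates $\alpha_1=f(e_1)$, $\alpha_2=f(e_2)$, $\tau_j=\sigma_j\langle f,g_j\rangle$ and $\zeta_i=\epsilon_i\langle f,h_i\rangle$. Up to a constant,

$$\mathscr E(f)=F_1(\alpha_1,\tau)+F_2(\alpha_2,\zeta)+\tfrac83\lambda(\alpha_1^2-\alpha_1\alpha_2+\alpha_2^2). \tag{13}$$

Here $F_1=\int_{\mathscr X_1}(f-f_\rho)^2d\rho_{\mathscr X}+\lambda\sum_j\langle f,g_j\rangle^2$, and $F_2$ is defined likewise from $\mathscr X_2$ and the $h_i$.

1\. *The residual.* Fix $j$. Let $\pi$ be the mass of $\eta_jg_j$, and let $y_0,y_\pm$ be the values of $f_\rho$ at $\eta_jg_j$ and $e_1\pm\sigma_jg_j$. Up to a constant, the terms of $F_1$ that contain $\tau_j$ are $\sum_{r\in\{0,+,-\}}q_r(\tau_j-c_r)^2$. The weights satisfy $q_0>0$ and $q_\pm\ge0$, and

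$$c_+=y_+-\alpha_1,\qquad c_-=\alpha_1-y_-,\qquad c_0=\frac{\pi\sigma_j\eta_jy_0}{\pi\eta_j^2+\lambda},\qquad |c_0|\le\Lambda-1 .$$

The minimizing $\tau_j$ is a convex combination of the $c_r$. The minimum value is

$$\sum_{\{r,r'\}}q_rq_{r'}(c_r-c_{r'})^2\Big/\sum_rq_r ,$$

which is a nonnegative combination of terms $(\alpha_1-c)^2$ with $|c|\le\Lambda$. The point $e_1$ contributes one more such term. Summing over $j$,

$$\min_\tau F_1=k_1(\alpha_1-\bar\alpha_1)^2+\text{const},\qquad k_1\ge0,\quad|\bar\alpha_1|\le\Lambda .$$

The same argument with $c_0=0$ gives $\min_\zeta F_2=k_2(\alpha_2-\bar\alpha_2)^2+\text{const}$, with $k_2\ge0$ and $|\bar\alpha_2|\le1$.

Differentiating (13) shows that, at $f_\lambda^*$, the coordinate $\alpha_1$ is a convex combination of $\bar\alpha_1$ and $\alpha_2/2$. Likewise, $\alpha_2$ is a convex combination of $\bar\alpha_2$ and $\alpha_1/2$. Hence $|\alpha_1|,|\alpha_2|\le\Lambda$ and $|\tau_j|,|\zeta_i|\le\Lambda+1$. Since $\eta_j\le\sigma_j$, we get $|f_\lambda^*|\le3\Lambda$ on $\mathscr X$, and so $|\xi|\le4\Lambda$.

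2\. *The part $\mathscr X_1$.* Apply Lemma A.1-2 to the measure $d\nu=(4\Lambda)^{-2}\mathbf 1_{\mathscr X_1}\mathbb E[\xi^2|x]\,d\rho_{\mathscr X}$, whose mass is at most $(4\Lambda)^{-2}$. Use the span of $e_1$ and the $g_j$ with $\sigma_j^2>\delta$. This gives

$$\mathbb E[\xi^2\ell\,\mathbf 1_{\mathscr X_1}]\le16\Lambda^2\big(1+\#\{j:\sigma_j^2>\delta\}\big)+\delta/\lambda .$$

3\. *The part $\mathscr X_2$.* Form $\tilde f$ from $f_\lambda^*$ by keeping $(\alpha_1,\tau)$, replacing $\alpha_2$ by $\bar\alpha_2$, and replacing $\zeta$ by the minimizer of $F_2(\bar\alpha_2,\cdot)$. Then $|\tilde f|\le3$ on $\mathscr X_2$. The change leaves $F_1$ fixed and minimizes $F_2$, so by (13),

$$\|\tilde f-f_\lambda^*\|_\rho^2\le\mathscr D(\tilde f)\le8\lambda\Lambda^2 .$$

On $\mathscr X_2$ we have $\xi^2\le32+2(\tilde f-f_\lambda^*)^2$. Using Lemma A.1-2 for the first term and $\ell\le1/\lambda$ for the second,

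$$\mathbb E[\xi^2\ell\,\mathbf 1_{\mathscr X_2}]\le32\big(1+\#\{i:\epsilon_i^2>\delta\}+\delta/\lambda\big)+16\Lambda^2 .$$

The result now follows from (5). ∎

## V. A LOWER BOUND BY MARTINGALE DECOMPOSITION

*Theorem 5.1:* Let $K$ be as in Section IV. Suppose that an index $j\in J_1$ and a set $J\subseteq J_2$ of $n\ge1$ indices satisfy, with $m=\eta_j^2/(24\sigma_j^2)$,

$$\frac\lambda2\le\eta_j^2\le\lambda,\qquad m\ge12\lambda,\qquad\frac\lambda{32}\le\frac{m\epsilon_i^2}n\le\frac\lambda8\quad(i\in J). \tag{14}$$

Then there is a distribution on which, for every $t\ge2$ and every tuning, both $\mathbb E\|\hat f_t-f_\lambda^*\|_\rho^2$ and $\lambda\mathbb E\|\hat f_t-f_\lambda^*\|_K^2$ are

$$\gtrsim\min\Big\{1,\ \Big(\gamma_{\min}+\frac1{\lambda t}\Big)\frac n{mt}\Big\}.$$

*Proof:* We drop the index $j$. Note that $m\le1/24$.

1\. *The distribution.* Assign

- mass $1-2m$ to $(\eta g,1)$;
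- mass $m/2$ to each of $(e_1\pm\sigma g,0)$;
- mass $m/(2n)$ to each of $(e_2\pm\epsilon_ih_i,0)$, $i\in J$.

Then

$$L_K=m(e_1\otimes e_1+e_2\otimes e_2)+\big(\tfrac{25}{24}-2m\big)\eta^2\,g\otimes g+\sum_{i\in J}\frac{m\epsilon_i^2}n\,h_i\otimes h_i .$$

Let $\mu$ and $\mu_i$ be the eigenvalues of $\hat A$ on $g$ and $h_i$. By (14), $\lambda\le\mu_i\le\mu\le3\lambda$. The eigenvalues on $e_1+e_2$ and $e_1-e_2$ are $\lambda+3m/4$ and $\lambda+m/4$, so $\|\hat A\|\le m$. The target is $f_\lambda^*=\vartheta g$ with $\vartheta=(1-2m)\eta/\mu$, and

$$\lambda\vartheta^2\asymp1,\qquad m\sigma^2\vartheta^2\asymp1. \tag{15}$$

Let $P$ be the orthogonal projection onto the span of $g$ and the $h_i$, $i\in J$. It commutes with $L_K$, and $L_K\succeq\lambda P/32$. It therefore suffices to bound $\lambda\mathbb E\|P(\hat f_t-f_\lambda^*)\|_K^2$ from below.

2\. *The decomposition.* We have

$$r_{k+1}=(I-\gamma_k\hat A)r_k-\gamma_k\chi_k,\qquad r_1=-\vartheta g,$$

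where $\chi_k$ now denotes $(f_k(x_k)-y_k)x_k$ minus its conditional mean given the past. Put

$$\beta=\sum_{l\le t}w_l\prod_{i<l}(1-\gamma_i\mu),\qquad \omega_k=\gamma_k\sum_{l=k+1}^tw_l\prod_{k<i<l}(1-\gamma_i\mu).$$

Then $0\le\omega_k\le\gamma_k$, and telescoping gives $\mu\sum_k\omega_k=1-\beta$. Also $\mathbb E\langle\hat f_t-f_\lambda^*,g\rangle=-\beta\vartheta$. If $\beta\ge1/2$, the theorem follows from (15). So assume

$$\sum_k\omega_k\ge\frac1{2\mu}. \tag{16}$$

The coordinate $\langle\hat f_t-f_\lambda^*,h_i\rangle$ is a linear combination of the uncorrelated variables $-\langle\chi_k,h_i\rangle$. Its coefficients are given by the formula for $\omega_k$ with $\mu_i$ in place of $\mu$, so they are at least $\omega_k$. Hence

$$\mathbb E\|P(\hat f_t-f_\lambda^*)\|_K^2\ge\sum_k\omega_k^2\sum_{i\in J}\mathbb E\langle\chi_k,h_i\rangle^2. \tag{17}$$

A random variable that vanishes with probability at least $1/2$ has variance at least half its second moment. For a fixed $v\perp g$, this gives

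$$\mathbb E\langle\chi_k,v\rangle^2\ge\tfrac12\,\mathbb E\int f_k(x)^2\langle x,v\rangle^2d\rho_{\mathscr X}.$$

Keeping one symmetric pair of points in the integral, we obtain

$$\mathbb E\langle\chi_k,h_i\rangle^2\ge\frac{m\epsilon_i^2}{2n}\,\mathbb Ef_k(e_2)^2\ge\frac\lambda{64}\,\mathbb Ef_k(e_2)^2, \tag{18}$$

$$\mathbb E\langle\chi_k,v\rangle^2\ge\frac{m\sigma^2}2\langle e_1,v\rangle^2\,\mathbb E\langle f_k,g\rangle^2\qquad\text{for }v\in\operatorname{span}\{e_1,e_2\}. \tag{19}$$

3\. *Time windows.* Let $\Gamma_k=\sum_{i<k}\gamma_i$ and $\Delta=1/(6m)\ge4$. For $r\ge0$ define

$$T_r=\{k<t:r\Delta\le\Gamma_k<(r+1)\Delta\},\qquad t_r=|T_r|,\qquad\Omega_r=\sum_{k\in T_r}\omega_k .$$

Call $r$ *late* if $T_r\ne\emptyset$ and $(r-1)\Delta\ge1/(8\mu)$. Since the steps are at most $2$, every late $r$ satisfies

$$\Omega_r\le2\Delta,\qquad\sum_{l\in T_{r-1}}\gamma_l\ge\Delta/2. \tag{20}$$

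The steps in the windows that are not late sum to at most $1/(8\mu)+3\Delta$. This is at most $1/(4\mu)$, because $m\ge4\mu$. By (16),

$$\sum_{r\text{ late}}\Omega_r\ge\frac1{4\mu}. \tag{21}$$

4\. *Transfer of noise from $\mathscr X_1$ to $\mathscr X_2$.* Let $r$ be late, $k\in T_r$ and $l\in T_{r-1}$. Since $\Gamma_l\ge1/(8\mu)$, we have $\mathbb E\langle f_l,g\rangle\ge(1-e^{-1/8})\vartheta$.

Let $\pi_\pm$ be the eigenvalues of $\hat\Pi_{l+1}^{k-1}$ on $e_1\pm e_2$. Then $\pi_+\ge1-2m\Delta=2/3$ and $\pi_-\le1$, so

$$\langle e_1,\hat\Pi_{l+1}^{k-1}e_2\rangle=\frac{3\pi_+-\pi_-}8\ge\frac18 .$$

Now $f_k(e_2)=-\sum_{l<k}\gamma_l\langle\chi_l,\hat\Pi_{l+1}^{k-1}e_2\rangle$ is a sum of uncorrelated terms. By (19) and (15),

$$\mathbb Ef_k(e_2)^2\gtrsim\sum_{l\in T_{r-1}}\gamma_l^2 .$$

Combining this with (17) and (18),

$$\lambda\mathbb E\|P(\hat f_t-f_\lambda^*)\|_K^2\gtrsim n\lambda^2U,\qquad U=\sum_{r\text{ late}}\Big(\sum_{k\in T_r}\omega_k^2\Big)\Big(\sum_{l\in T_{r-1}}\gamma_l^2\Big). \tag{22}$$

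5\. *Two bounds on $U$.* All sums below run over late $r$. The Cauchy–Schwarz inequality, with (20) and (21), gives

$$U\ge\frac{\gamma_{\min}\Delta}{2(4\mu)^2t}\qquad\text{and}\qquad U\ge\frac{\Delta^2}4\sum_r\frac{\Omega_r^2}{t_rt_{r-1}} .$$

Since $\sum t_r\le t$ and $\sum t_{r-1}\le t$, Hölder's inequality yields

$$t^2\sum_r\frac{\Omega_r^2}{t_rt_{r-1}}\ge\Big(\sum_r\Omega_r^{2/3}\Big)^3\ge\frac1{2\Delta}\Big(\sum_r\Omega_r\Big)^3\ge\frac1{2\Delta(4\mu)^3}.$$

Therefore $U\gtrsim\big(\gamma_{\min}+\frac1{\lambda t}\big)\frac1{m\lambda^2t}$, and (22) completes the proof. ∎

*Remark 5.2:* Mini-batches do not remove the term $1/(\lambda t)$. Suppose step $k$ averages the gradients of $b_k$ fresh examples, where the $b_k$ are deterministic and $\sum b_k\le t$. Then (18) and (19) are divided by $b_k$. The second bound on $U$ remains valid, with $t_r$ equal to the number of examples used in $T_r$.

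## VI. PROOFS OF THEOREM B AND THEOREM B\*

*Proof of Theorem B:* For later use we allow a second profile $\psi\le\varphi$. The theorem is the case $\psi=\varphi$. Multiplying the argument of a profile by $c\ge1$ changes its value by a factor of at most $c$.

For $j\ge0$ put

$$\eta_j^2=2^{-j-1},\qquad\sigma_j^2=2^{-j-1}\psi(2^{-j}).$$

Let $J_2$ consist of groups numbered $k\ge0$. Group $k$ has $n_k=\lceil\varphi(2^{-k})\rceil$ indices, each with $\epsilon_i^2=2^{-k-1}\varphi(2^{-k})$. Within group $k$,

$$2^{-k-2}\le\epsilon_i^2/n_k\le2^{-k-1}. \tag{23}$$

1\. *Batch complexity.* For all $u>0$ we have $\sqrt{\psi(u)}\,u/(u+2\lambda)\le\sqrt{\psi(\lambda)}$. For $u\ge\lambda$ this follows from the monotonicity of $\psi$, and for $u<\lambda$ from that of $u\psi(u)$. Hence $\Lambda^2\le4\psi(\lambda)$.

Take $\delta=\lambda\varphi(\lambda)/2$ in Proposition 4.1. Only indices $j$ with $2^{-j}>\lambda$ and groups $k$ with $2^{-k}>\lambda$ are counted, so $\mathscr B(\lambda)\lesssim\varphi(\lambda)\log(2/\lambda)$.

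For the lower bound, take the uniform marginal on the points of the group with $\lambda\le2^{-k}<2\lambda$. By (23), $L_K$ has $n_k$ eigenvalues of size at least $\lambda/4$. Thus $\mathscr B(\lambda)\ge\mathscr N(\lambda)\ge n_k/5\gtrsim\varphi(\lambda)$.

2\. *Online complexity.* Suppose $\lambda\psi(\lambda)\le1/288$, and choose $j$ with $\lambda\le2^{-j}<2\lambda$. Then $m=1/(24\psi(2^{-j}))\ge12\lambda$. Let $J$ be the group with $\lambda/(8m)<2^{-k}\le\lambda/(4m)$. By (23), the conditions (14) hold, and

$$n/m\asymp\psi(\lambda)\,\varphi(\lambda\psi(\lambda)).$$

For $\psi=\varphi$, Theorem 5.1 gives (9). In general, taking constant steps and uniform weights and letting $t\to\infty$ gives

$$\mathscr A(\lambda)\gtrsim\psi(\lambda)\,\varphi(\lambda\psi(\lambda)). \tag{24}$$

If instead $\lambda\psi(\lambda)>1/288$, then $\varphi(\lambda\psi(\lambda))\le288$, and (24) follows from $\mathscr A\ge\mathscr B$. ∎

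*Proof of Corollary 2.2:* Necessity follows from (8). For sufficiency, let $0\le b\le a$, and take $\varphi(u)=u^{-a}$ and $\psi(u)=u^{-b}$ on $(0,1]$ in the construction above. Then $\mathscr B(\lambda)=\lambda^{-a+o(1)}$, and (24) gives $\mathscr A(\lambda)\gtrsim\lambda^{-(a+b-ab)}$.

By Proposition 4.1, Theorem 3.3 applies with $R^2=64\lambda^{-b}$. Together with (6), it gives $\mathscr A(\lambda)\lesssim\lambda^{-(a+b-ab)}\log(2/\lambda)$. As $b$ runs over $[0,a]$, the exponent $a+b-ab$ runs over $[a,2a-a^2]$. ∎

*Proof of Theorem B\*:*

1\. *Upper bounds.* By (6) and the monotonicity of $\mathscr N$,

$$\mathscr N(\lambda\mathscr B(\lambda))\le\min\Big\{\mathscr B(\lambda),\frac1{\lambda\mathscr B(\lambda)}\Big\}\le\lambda^{-1/2}.$$

Theorem A therefore gives $\mathscr A\lesssim\lambda^{-1/2}\mathscr B$. Next take

$$\frac1{\gamma_k}=2+\frac\lambda2\max\Big\{k-\frac t4,\,0\Big\},\qquad s=\lfloor t/2\rfloor .$$

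Then (7) holds and $\gamma_t\asymp1/(\lambda t)$. For $t\ge8\lambda^{-1}\log(2/\lambda)$ we have $\mathscr E_{init}\lesssim e^{-\lambda t/4}\lesssim1/t$. Theorem A gives

$$\mathscr R(\lambda,t)\lesssim\frac{\mathscr B(\lambda)}t\Big(1+\frac{\lambda^{-3/2}}t\Big).$$

2\. *Lower bounds.* The first ratio is always at least $1$. For $K\equiv1$ we have $\mathscr B\le2$, and the problem includes estimating a Bernoulli mean, whose minimax squared error is of order $1/t$. So the second supremum is $\gtrsim1$. We may therefore assume $\lambda\le288^{-2}$.

Let $J_1$ have one index, with $\eta^2=\lambda$ and $\sigma^2=\sqrt\lambda$, so that $m=\sqrt\lambda/24$. Let $J_2=J$ have $n=\lceil4m/\lambda\rceil$ indices, each with $\epsilon_i^2=1/2$. Proposition 4.1 with $\delta=0$ gives $\mathscr B(\lambda)\lesssim\lambda^{-1/2}$.

The conditions (14) hold, and $n/m\ge4/\lambda$. Theorem 5.1 gives $\mathscr A(\lambda)\gtrsim1/\lambda$ and $\mathscr R(\lambda,t)\gtrsim(\lambda t)^{-2}$. Dividing by $\mathscr B(\lambda)$ and by $\mathscr B(\lambda)/t$ respectively finishes the proof. ∎

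## VII. CONCLUSION AND OPEN PROBLEMS

The agreement between averaging and batch learning found in [2] need not persist once the kernel is fixed. For bounded data, inequality (8) describes the largest possible gap up to logarithms. After optimal tuning, the sample size needed to close the gap on every kernel has exact order $\lambda^{-3/2}$.

Three questions remain.

1. Can the logarithm in Theorem B be removed?
2. Our kernels are built for the purpose. Can a polynomial gap occur for a translation-invariant kernel on a cube?
3. What is the gap when momentum or data-dependent steps are allowed?

## APPENDIX A: AUXILIARY ESTIMATES

*Lemma A.1:* Let $\nu\le\rho_{\mathscr X}$ be a measure of mass at most $p$, where $p>0$.

1. $\int\ell\,d\nu\le\mathscr N(\lambda/p)$.
2. If $\nu$-almost every $K_x$ has squared distance at most $\delta$ from a subspace $V$ of dimension $d$, then $\int\ell\,d\nu\le d+p\delta/\lambda$.

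*Proof:* Let $L_\nu=\int K_x\otimes K_x\,d\nu\preceq L_K$ and $G=L_\nu(L_\nu+\lambda I)^{-1}$. Then $\int\ell\,d\nu=\operatorname{tr}(L_\nu\hat A^{-1})\le\operatorname{tr}G$.

The measure $\nu/p$ is dominated by a probability measure, so monotonicity of eigenvalues gives part 1. For part 2, compute the trace using $G\preceq I$ on $V$ and $G\preceq L_\nu/\lambda$ on $V^\perp$. ∎

*Proof of Proposition 2.1:*

1\. We use average stability, as in [13]. Draw $t+1$ examples with empirical measure $\tilde\rho$. Let $g$ minimize (1) for $\tilde\rho$, and let $g_i$ be the batch solution with $z_i$ omitted. Put $V_i(f)=(f(x_i)-y_i)^2+\lambda\|f\|_K^2$. By exchangeability and the minimality of $g$,

$$\mathbb E\mathscr D(f_{\lambda,\mathbf z})\le\frac1{t+1}\mathbb E\sum_i\big(V_i(g_i)-V_i(g)\big).$$

Let $\tilde Y_i=A_ig-y_iK_{x_i}$ and $H_i=\sum_{k\ne i}A_k$. The normal equations give $g_i-g=H_i^{-1}\tilde Y_i$. Since $t\lambda\ge2$, we have $A_i\preceq H_i$, and so

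$$V_i(g_i)-V_i(g)\le3\langle\tilde Y_i,H_i^{-1}\tilde Y_i\rangle_K\le6\Big\langle\tilde Y_i,\Big(\sum_kA_k\Big)^{-1}\tilde Y_i\Big\rangle_K .$$

The right side sums over $i$ to $6W(\tilde\rho,\lambda)\le6(\mathscr B(\lambda)-1)$.

2\. We use the local asymptotic minimax theorem [15, Theorem 8.11] in the following form. Let a model indexed by $\alpha\in\mathbb R^d$ be differentiable in quadratic mean at $0$, with identity Fisher information, and let $\Psi$ be an $\mathbb R^d$-valued function differentiable at $0$. Then for any estimators $\hat\Psi_t$ and any neighborhood $\mathcal U$ of $0$,

$$\liminf_t\ t\sup_{\alpha\in\mathcal U}\mathbb E_\alpha|\hat\Psi_t-\Psi(\alpha)|^2\ge\sum_{i,j}\big(\partial_j\Psi_i(0)\big)^2 .$$

Fix $\rho$ and let $Z=\hat A^{-1/2}Y$, a bounded centered vector. Take orthonormal eigenvectors $\phi_1,\dots,\phi_d$ of its covariance, with eigenvalues $s_i>0$. For small $\alpha$, define

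$$d\rho_\alpha=\Big(1+\sum_i\alpha_is_i^{-1/2}\langle Z,\phi_i\rangle_K\Big)d\rho,\qquad\Psi_i(\alpha)=\langle\hat A^{1/2}f_\lambda^*(\rho_\alpha),\phi_i\rangle_K .$$

This model satisfies the hypotheses. Differentiating the normal equation gives $\partial_j\Psi_i(0)=-\sqrt{s_i}\,\delta_{ij}$.

For $\varepsilon>0$ and $\mathcal U$ small enough, $\rho_\alpha\ge(1-\varepsilon)\rho$ on $\mathcal U$. The excess risk of $\hat f_t$ under $\rho_\alpha$ is then at least $(1-\varepsilon)|\hat\Psi_t-\Psi(\alpha)|^2$, where $\hat\Psi_{t,i}=\langle\hat A^{1/2}\hat f_t,\phi_i\rangle_K$. The limit inferior in the proposition is therefore at least $\sum_{i\le d}s_i$. All the eigenvalues sum to $W(\rho,\lambda)$, so taking the supremum over $d$ and $\rho$ completes the proof. ∎
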